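# Event Order, Unsampled Actors, and Superpopulation Inference for Dependent Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network parameter can be compared across samples only if the quantity being estimated does not depend on which actors were sampled. D'Amour and Airoldi formalized this requirement and met it for sparse networks whose dyads are independent given an unobserved relationship graph. The effects of greatest interest to network researchers, such as triadic closure, violate that independence. They also let unsampled actors drive the sampled dyads, which moves the target of likelihood methods.

We determine which dependence effects can be measured from time-stamped events among an arbitrary set of actors, with no model for the rest of the population or for latent variables that co-evolve with the network. For all triadic models, and for models of every order in which ties form and dissolve, the identifiable effects are exactly those that make one ordering of nearly simultaneous events more likely than another. Hidden variables can imitate every other effect perfectly. In sparse populations with local dynamics, we estimate the identifiable effects at the parametric rate up to logarithms, with a target that is invariant to the sample up to exponentially small error. For triadic models we give confidence intervals and show that the minimax rate is exactly $\log N/\sqrt N$.

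## 1 Introduction

Investigators usually observe the interactions $Y_V$ within a set of actors $V$, such as a city or an industry, and hope to learn about the population $\mathbb V$ that contains it. D'Amour and Airoldi [6] call the maximizer of an estimator's expected objective its *effective estimand*. They call the estimator *superpopulation stable* if this quantity is the same for every $V$. They show that misspecified sparsity destroys stability, and they restore it with a zero-truncated likelihood that ignores the graph of underlying relationships.

Their solution requires that related pairs of actors interact independently of one another. Yet the usual reason to study a network is that one tie affects another. Once it does, a sample is an open system, influenced at all times by actors whom the investigator cannot see. This paper asks how much of the dependence can still be measured, and at what cost.

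### 1.1 A running example: closure among inventors

Suppose that related inventors $i$ and $j$ collaborate at rate

$$\lambda_{ij}(t)=w_{ij}(t)\exp\big(\beta\cdot\#\{l\in\mathbb V: l\text{ has worked with both }i\text{ and }j\}\big),$$

where $w_{ij}$ is an unobserved affinity.

Sampling moves the target even when $w\equiv1$. Let the population consist of groups of $2+2m$ inventors, for $m=1,2$, within which everyone has already collaborated. Let $V$ retain $2+m$ members of each group. A sampled pair then has $m$ visible common partners and collaborates at rate $e^{2\beta m}$. The model fits the sample perfectly with coefficient $2\beta$. The truncated likelihood therefore targets $2\beta$ in $V$ and $\beta$ in $\mathbb V$, as does a likelihood that knows the relationship graph.

What helps is a change in the network. Suppose that $il$ and $jl$ have collaborated and $ij$ has not. Consider a first event on $ij$ and a repeat event on $il$, occurring almost simultaneously. If $ij$ comes first, it gives $il$ one more common partner. If $il$ comes first, it changes nothing for $ij$. The first order is thus $e^\beta$ times as likely as the second. Affinities and invisible partners enter both orders equally and cancel. We show that, in a precise sense, such comparisons are the only source of stable information.

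### 1.2 Related work

Shalizi and Rinaldo [18] showed that the standard dependent exponential random graph models are not consistent under sampling. Likelihood inference from a sample remains possible given a model for the whole population [12], which is what we wish to avoid. Our processes extend relational event models [5, 16], in which unmodeled heterogeneity is known to create spurious triadic effects [13]. Graham [10] separates transitivity from time-invariant pair effects by conditioning on the neighborhoods of a pair, which must be observed.

The use of timing has several precedents. Hallas [11] compares the two orders of a pair of prescriptions. Abbring and van den Berg [1] identify treatment effects from durations under time-invariant heterogeneity. The closest technique is that of Gaitonde, Moitra and Mossel [9], building on [4]. They approximate the probability of a short sequence of flips by a product of rates, and compare such sequences to learn a fully observed Ising model. We use the same short-time expansion. Interaction graphs have also been recovered for neurons observed in pairs [7] and for nonstationary Hawkes processes [15]. To our knowledge, earlier work gives neither the identified set nor the optimal rate for dependence parameters in a subsample of an unmodeled population.

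The negative half of our main theorem is an exact form of the confounding between contagion and heterogeneity [8, 19]. Its proof uses the intertwining method of Rogers and Pitman [17] and a criterion familiar from potential games [14]. Legendre kernels [20] and exponentially weighted interaction norms [3] are standard tools.

### 1.3 Contributions

Section 2 defines a class of dependent processes that is closed under sampling, with no change of coefficient. Section 3 proves the main result, an exact description of what a sample reveals about that coefficient. Section 4 constructs a stable estimator, bounds its error, and proves a matching lower bound and a central limit theorem for triadic models. Section 5 discusses the limits of these results.

### 1.4 Technical notes

Networks are undirected, and a dyad is a two-element set of actors. The population is finite, but no error bound in Section 4 depends on its size. We assume neither stationarity nor exchangeability. We write $\|f\|$ for the supremum norm, $\sigma(u)=1/(1+e^{-u})$, and $\operatorname{eig}(J)$ for the smallest eigenvalue of $J$.

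## 2 Dependent Superpopulations

We first describe the population without any parametric structure.

**Definition 1 (Network system).** *A network system consists of a relationship graph $R$ on $\mathbb V$ and a continuous-time Markov chain $X=(Y,Z)$ with arbitrary initial law. The coordinate $Y^a$ counts the events on dyad $a$. The hidden state $Z$ has finitely many coordinates, each with countable range.*

*The chain is driven by finitely many clocks. Clock $m$ rings at a bounded rate $\rho_m(x)$ and sends $x$ to $x^m$. It either adds one to a single count and changes nothing else, or changes only hidden coordinates. Dyads outside $R$ have count zero and no clocks.*

The generator is $Lf(x)=\sum_m\rho_m(x)\{f(x^m)-f(x)\}$. We write $\lambda_a(x)$ for the total event rate of dyad $a$, and $x^a$ for the state after one such event. Hidden clocks may depend on the entire state, so latent positions or affinities may respond to the network. The investigator sees only $Y_V$, the counts of the dyads inside $V$.

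Dependence acts through finitely many *tie states*. Fix integers $n_0\ge0$ and $q\ge1$. Two counts have the same tie state if they are equal, or if both are at least $n_0$ and they agree modulo $q$. The choice $(n_0,q)=(1,1)$ records whether a pair has ever interacted. The choice $(0,2)$ describes ties that alternately form and dissolve. We write $[y_B]$ for the configuration of tie states within an actor set $B$.

Fix an order $r\ge3$ and a statistic $\tau(a,s)\in\mathbb R^d$, where $s$ is a configuration on $r$ actors and $a$ is a dyad among them. We assume that $\tau$ is invariant under relabeling. We also assume that it vanishes unless $a$, together with the dyads in a nonzero tie state, connects the $r$ actors.

**Definition 2 (Coefficient).** *A system has coefficient $\beta\in\mathbb R^d$ if*

$$\lambda_a(y,z)=\exp\Big(\beta\cdot\sum_{B\supseteq a,\ |B|=r}\tau(a,[y_B])\Big)\prod_{B\supseteq a,\ |B|<r}w_{a,B}(y_B,z)\tag{1}$$

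*for some bounded functions $w_{a,B}\ge0$, where for $B\ne a$ the function $w_{a,B}$ depends on $y_B$ only through $[y_B]$.*

The graph $R$, the functions $w_{a,B}$ and the hidden dynamics are all unknown. When $r=3$, the product in (1) is a single factor $w_a(y^a,z)$. For larger $r$ it includes arbitrary time-varying interactions of lower order. These are needed because unsampled actors create them.

**Proposition 1 (Closure under sampling).** *If a system on $\mathbb V$ has coefficient $\beta$, then for every $V\subseteq\mathbb V$, $Y_V$ is the count process of a system on $V$ with coefficient $\beta$.*

*Proof.* Declare the counts of all dyads not inside $V$ to be hidden. For $a\subseteq V$, a factor of (1) indexed by $B\not\subseteq V$ is a function of $[y_{B\cap V}]$ and the enlarged hidden state. Since $|B\cap V|<r$, it can be absorbed into $w_{a,B\cap V}$. □

## 3 Main Result: The Order Theorem

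Proposition 1 gives $\beta$ the same meaning in every sample. We now determine how much of it a sample reveals.

A *word* $\omega=a_1\cdots a_\ell$ is a sequence of dyads on $\{1,\dots,r\}$. Run from a configuration $s_0=s$, it passes through the configurations $s_i=s_{i-1}^{a_i}$. Put $\tau(\omega,s)=\sum_i\tau(a_i,s_{i-1})$.

**Definition 3 (Matched pair).** *Words $\omega,\omega'$ run from $s$ form a matched pair if the following holds for every dyad $a$ and every $B$ with $a\subseteq B\subsetneq\{1,\dots,r\}$: the configurations of $B$ just before the occurrences of $a$ form the same multiset in both words. The contrast of the pair is $c=\tau(\omega,s)-\tau(\omega',s)$. The linear span of all contrasts is denoted by $\mathcal C$.*

Taking $B=a$ shows that matched words are rearrangements of each other. When $r=3$, the words $ab$ and $ba$ are always matched.

A *placement* is an injective map $\iota:\{1,\dots,r\}\to V$. It identifies the dyads of a word with dyads in $V$, and we write $[y_\iota]$ for the configuration on its image. The rate of a placed word is

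$$g_\omega(x)=\lambda_{a_1}(x)\,\lambda_{a_2}(x^{a_1})\cdots\lambda_{a_\ell}(x^{a_1\cdots a_{\ell-1}}).$$

**Lemma 1.** *In a system with coefficient $\beta$, a matched pair with contrast $c$ satisfies $g_\omega(x)=e^{\beta\cdot c}g_{\omega'}(x)$ whenever $[y_\iota]=s$.*

*Proof.* By Proposition 1, we may take the population to be the image of $\iota$. The hidden state is the same in every factor of both products. For $B\neq a$, matching ensures that $w_{a,B}$ is evaluated at the same multiset of arguments. So is $w_{a,a}$, because $a$ occurs equally often in the two words. The exponential factors have ratio $e^{\beta\cdot c}$. □

The next lemma describes the effects that no matched pair detects.

**Lemma 2.** *Suppose that $r=3$ or $n_0=0$. Then $\delta\perp\mathcal C$ if and only if there are real functions $\psi$ and $u_{a,B}$ of configurations such that*

$$\delta\cdot\tau(a,s)=\psi(s^a)-\psi(s)+\sum_{a\subseteq B\subsetneq\{1,\dots,r\}}u_{a,B}(s_B).\tag{2}$$

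*Proof.* Matched words have the same endpoints and the same totals of each $u_{a,B}$. Hence (2) implies $\delta\perp\mathcal C$.

For the converse, first let $r=3$. Give the step from $y\in\mathbb N^3$ to $y^a$ the weight $\delta\cdot\tau(a,[y])$. If $\delta\perp\mathcal C$, the two routes across any unit square have equal weight. So all increasing paths from $0$ to $y$ have a common weight $\psi(y)$. The connectivity assumption on $\tau$ makes $\psi$ vanish on the axes.

For $y_1\ge n_0$, the difference $\psi(y_1+q,y_2,y_3)-\psi(y_1,y_2,y_3)$ has zero increments in $y_2$ and $y_3$, since $y_1$ and $y_1+q$ have the same tie state. It therefore equals its value at $y_2=y_3=0$, which is zero. The same holds in the other coordinates. Thus $\psi$ depends only on $[y]$, and (2) holds with $u=0$.

Now let $n_0=0$. Consider the directed graph whose vertices are configurations, with an edge $(a,s)$ from $s$ to $s^a$. It is a Cayley graph of $\mathbb Z_q^{\binom r2}$, so it is strongly connected and has equal in- and out-degrees. The right sides of (2) form a space $U$ of edge functions that is spanned by integer vectors. If $\delta\cdot\tau\notin U$, some integer vector $\nu\perp U$ has $\langle\nu,\delta\cdot\tau\rangle\ne0$.

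Orthogonality to the $\psi$ terms says that $\nu$ has equal inflow and outflow at each vertex. For a large integer $M$, Euler's theorem then gives closed walks $\omega,\omega'$ from a common vertex that use each edge $e$ exactly $M+\nu(e)$ and $M$ times, respectively. Orthogonality to the $u$ terms says that these words are matched. Their contrast satisfies $\delta\cdot c=\langle\nu,\delta\cdot\tau\rangle\neq0$. □

Say that a matched pair *occurs in $V$* if $\mathbb E[\mathbf 1\{[Y_\iota(t)]=s\}\,g_\omega(X_t)]>0$ for some placement and some time.

**Theorem 1 (Order theorem).** *Consider any system with coefficient $\beta$ and any $V\subseteq\mathbb V$. Suppose that:*

*(O1) Either $r=3$ or $n_0=0$.*

*(O2) The contrasts of the matched pairs that occur in $V$ span $\mathcal C$.*

*Then some system with coefficient $\beta'$ gives the same law to $Y_V$ if and only if $\beta-\beta'\perp\mathcal C$. In that case it can be chosen to give the same law to the entire population process $Y_{\mathbb V}$.*

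Thus $v\cdot\beta$ is identified exactly when $v\in\mathcal C$. Under (O2), a sample identifies everything that a census would.

*Proof. Necessity.* Take a matched pair of length $\ell$ that occurs at placement $\iota$ and time $t$. Consider the event that $[Y_\iota(t)]=s$ and that the events within the placement during $(t,t+\epsilon]$ are exactly $\omega$. The total clock rate is bounded, so more than $\ell$ clocks ring with probability $O(\epsilon^{\ell+1})$. The event therefore has probability

$$\frac{\epsilon^\ell}{\ell!}\,\mathbb E\big[\mathbf 1\{[Y_\iota(t)]=s\}\,g_\omega(X_t)\big]+O(\epsilon^{\ell+1}).$$

By Lemma 1, its ratio to the corresponding probability for $\omega'$ tends to $e^{\beta\cdot c}$. So the law of $Y_V$ determines $\beta\cdot c$, and (O2) gives $\beta-\beta'\perp\mathcal C$.

*Sufficiency.* Apply Lemma 2 with $\delta=\beta-\beta'$ to each $r$-set $B$, labeled arbitrarily. Absorbing the terms $u$ into the factors $w$ gives

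$$\lambda_a(x)=\tilde\lambda_a(x)\,e^{\Psi(y^a)-\Psi(y)},\qquad\Psi(y)=\sum_{|B|=r}\psi([y_B]),$$

where $\tilde\lambda_a$ has the form (1) with coefficient $\beta'$. Here $\Psi(y^a)$ denotes the value of $\Psi$ after an event on $a$. We will replace the last factor by hidden variables.

Let $Q$ be the matrix indexed by tie states with ones on the diagonal and $\epsilon>0$ elsewhere. For small $\epsilon$, the linear equations

$$e^{\psi(s)}=\sum_\zeta\mu(\zeta)\prod_aQ(\zeta_a,s_a),$$

in which $\zeta$ ranges over configurations on $r$ actors, have a solution $\mu>0$. Indeed, their matrix tends to the identity as $\epsilon\to0$.

Give each $r$-set $B$ a new hidden coordinate $\zeta_B$. Writing $s_a$ for the tie state of $a$ in $x$, define the probability law

$$\pi(\zeta\mid x)=\prod_{|B|=r}\Big(e^{-\psi([y_B])}\mu(\zeta_B)\prod_{a\subset B}Q(\zeta_{B,a},s_a)\Big).$$

Draw the initial value of $\zeta$ from $\pi(\cdot\mid X_0)$, and retain all the original hidden clocks. Let events on $a$ occur at rate

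$$\lambda'_a(x,\zeta)=\tilde\lambda_a(x)\prod_{B\supset a,\ |B|=r}\frac{Q(\zeta_{B,a},s_a^+)}{Q(\zeta_{B,a},s_a)},$$

where $s_a^+$ is the tie state after one more event. Finally, for each $a$, add a hidden transition of rate $\lambda_a(x)$. It leaves $x$ unchanged and redraws $(\zeta_B)_{B\supset a}$ from its law under $\pi(\cdot\mid x^a)$. The new system has coefficient $\beta'$, and by construction

$$\pi(\zeta\mid x)\,\lambda'_a(x,\zeta)=\lambda_a(x)\,\pi(\zeta\mid x^a).$$

Let $L'$ be its generator, and put $\Pi f(x)=\sum_\zeta\pi(\zeta\mid x)f(x,\zeta)$. The event on $a$ and the added hidden transition contribute to $\Pi L'f(x)$ the respective amounts

$$\lambda_a(x)\sum_\zeta\pi(\zeta\mid x^a)\{f(x^a,\zeta)-f(x,\zeta)\},\qquad\lambda_a(x)\sum_\zeta\{\pi(\zeta\mid x^a)-\pi(\zeta\mid x)\}f(x,\zeta).$$

These sum to $\lambda_a(x)\{\Pi f(x^a)-\Pi f(x)\}$. The original hidden clocks do not affect $\pi$. Hence $\Pi L'=L\Pi$, and since both generators are bounded, $\Pi e^{tL'}=e^{tL}\Pi$.

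Also $\Pi(\phi f)=\phi\,\Pi f$ when $\phi$ depends only on $x$. Applying these two identities alternately shows that $\mathbb E\prod_j\phi_j(X_{t_j})$ is the same in both systems. So $X$ has the same law. □

### 3.1 Example: Closure and activity

Take $r=3$ and $(n_0,q)=(1,1)$, and let $A_{ij}$ indicate a past collaboration. Let $\tau(ij,s)=(A_{il}A_{jl},\ A_{il}+A_{jl})$, where $l$ is the third actor. The comparison in Section 1.1 has contrast $(1,1)$. The same comparison with $A_{jl}=0$ has contrast $(0,1)$. Both coefficients are therefore identified.

Suppose instead that closure has separate coefficients for first and repeat events. The repeat coefficient is still identified. The first-event statistic is the increment of $\psi=A_{ij}A_{il}A_{jl}$, so every value of its coefficient fits the data equally well.

### 3.2 Example: Motifs of any size

Take $(n_0,q)=(0,2)$ and any connected graph $G$ on $r$ vertices. Let $m_G(a,s)$ count the copies of $G$ through $a$ whose other ties are present in $s$. Give this statistic the coefficient $\beta^+$ when $a$ forms and $\beta^-$ when $a$ dissolves.

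The direction $\delta=(1,-1)$ satisfies (2), with $\psi$ the number of copies of $G$. No direction with $\delta^++\delta^-\neq0$ does. To see this, add (2) at $s$ and at $s^a$. The result expresses $(\delta^++\delta^-)m_G$ as a sum of functions that each ignore some actor outside $a$. But as a multilinear polynomial in the tie indicators, $m_G$ has monomials that involve all those actors.

So exactly $\beta^++\beta^-$ is identified. In particular, if the motif affects formation only, its coefficient is identified. With constant baseline rates, detailed balance shows that this is the coefficient of $G$ in the stationary exponential random graph model. The dynamics of a subsample thus identify a parameter of the kind that [18] showed to be inconsistent under sampling.

## 4 The Order Estimator

From now on we assume $\mathcal C=\mathbb R^d$. Fix a *design*, meaning a finite list of matched pairs $(s_p,\omega_p,\omega_p')$ whose contrasts $c_p$ are nonzero and span $\mathbb R^d$. Let $\ell$ be the greatest word length.

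For $r=3$ we use the *triadic design*. It compares $(12)(13)$ with $(13)(12)$ from every configuration with nonzero contrast, keeping one configuration from each pair related by exchanging actors 2 and 3. Here $\ell=2$. The proof of Lemma 2 shows that these contrasts span $\mathcal C$.

Lemma 1 concerns events separated by no time at all. We therefore extrapolate from positive gaps to gap zero. For a window $h>0$ and an integer $k\ge1$, let

$$K(u)=\frac1h\sum_{j=0}^{k-1}(2j+1)P_j(1-2u/h),\qquad0\le u\le h,$$

where $P_j$ is the Legendre polynomial, and let $K=0$ elsewhere. We observe $Y_V$ on $[0,T+(\ell-1)h]$, with $T\ge h$. The weighted count of a word is

$$n(s,\omega)=\sum_\iota\ \sum_{t_1<t_2<\cdots,\ t_1\le T}\mathbf 1\{[Y_\iota(t_1-)]=s\}\prod_iK(t_{i+1}-t_i),$$

where $t_i$ ranges over the event times of the placed dyad $a_i$. Other events may intervene. Write $n_p,n_p'$ for the counts of the two words in pair $p$.

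The *order estimator* $\hat\beta_V$ maximizes

$$\mathcal L_V(b)=\sum_p\big\{n_p\log\sigma(b\cdot c_p)+n_p'\log\sigma(-b\cdot c_p)\big\}$$

over a fixed closed ball $\mathbb B$ centered at zero. Its effective estimand $\bar\beta_V$ maximizes $\mathbb E\mathcal L_V$. Our results hold for any choice of maximizers. The procedure is a logistic regression with signed weights, and it uses neither $R$ nor anything outside $V$.

### 4.1 Superpopulation stability of the order estimator

To obtain bounds that do not depend on the size of the population, we limit how strongly any one coordinate interacts with the rest. Assign each clock a *support* $S_m$, a set containing every coordinate of $X$ that it reads or changes.

**Definition 4 (Locality).** *A system is $(\Delta,\Lambda)$-local if $R$ has maximum degree at most $\Delta$ and, for every coordinate $v$,*

$$\sum_{m:\,v\in S_m}\|\rho_m\|\,e^{|S_m|/\Delta}\le\Lambda.$$

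This condition allows strong dependence and does not imply mixing.

Define the *flux* of a word by

$$F(s,\omega)=\sum_\iota\int_0^T\mathbf 1\{[Y_\iota(t)]=s\}\,g_\omega(X_t)\,dt,$$

and write $F_p,F'_p$ for the fluxes in pair $p$. Because $c_p\ne0$, only placements whose image is connected in $R$ contribute to these counts and fluxes. Let $N_V$ be $T$ times the number of such placements. This is our measure of sample size. The information in the sample is

$$J_V=\sum_p(F_p+F_p')\,\sigma'(\beta\cdot c_p)\,c_pc_p^\top.$$

Below, $C$ denotes constants that depend only on $\tau$, the design, $\mathbb B$, $\Delta$, $\Lambda$ and $h$.

**Lemma 3.** *In any $(\Delta,\Lambda)$-local system with $h\le1/(16\Delta\Lambda)$, each word in the design satisfies*

$$|\mathbb En-\mathbb EF|\le Ck^{\ell-1}2^{-k}N_V,\qquad\{\mathbb E(n-F)^2\}^{1/2}\le Ck^{\ell-1}\big(\sqrt{N_V}+2^{-k}N_V\big).$$

The proof is in Appendix A.

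**Theorem 2 (Stability and accuracy).** *Suppose that:*

*(S1) The system has coefficient $\beta\in\mathbb B$.*

*(S2) It is $(\Delta,\Lambda)$-local, and $h\le1/(16\Delta\Lambda)$.*

*Then for every $V$ with $N_V>0$,*

$$\operatorname{eig}(\mathbb EJ_V/N_V)\,|\bar\beta_V-\beta|\le Ck^{\ell-1}2^{-k},\tag{3}$$

$$\Big\{\mathbb E\big[\operatorname{eig}(J_V/N_V)^2\,|\hat\beta_V-\beta|^2\big]\Big\}^{1/2}\le Ck^{\ell-1}\big(N_V^{-1/2}+2^{-k}\big).\tag{4}$$

*Proof.* Let $\mathcal L^F$ be $\mathcal L_V$ with fluxes in place of counts. Lemma 1 gives $F_p=e^{\beta\cdot c_p}F_p'$, so $\nabla\mathcal L^F(\beta)=0$. On $\mathbb B$ we have $-\nabla^2\mathcal L^F\succeq J_V/C$. The difference $\mathcal L_V-\mathcal L^F$ is Lipschitz with constant $CD$, where $D=\sum_p(|n_p-F_p|+|n_p'-F_p'|)$. Hence

$$0\le\mathcal L_V(\hat\beta_V)-\mathcal L_V(\beta)\le-\operatorname{eig}(J_V)|\hat\beta_V-\beta|^2/C+CD|\hat\beta_V-\beta|.$$

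Thus $\operatorname{eig}(J_V)|\hat\beta_V-\beta|\le CD$, and Lemma 3 gives (4). The same argument with expected counts and fluxes gives (3). □

Bound (3) applies to every informative sample, however small or unrepresentative. With information of order $N_V$ and $k=\lceil\log_2N_V\rceil$, bound (4) gives the rate $(\log N_V)^{\ell-1}/\sqrt{N_V}$.

**Remark 1.** Under random sampling, stability is exact and needs neither (S1) nor (S2). The objective is a sum over $r$-subsets of $V$. If $V$ is a uniform random $n$-subset, independent of the process, then $\mathbb E\mathcal L_V=\binom nr\binom{|\mathbb V|}r^{-1}\mathbb E\mathcal L_{\mathbb V}$ whenever the expectations exist. The effective estimand is therefore the same for every $n\ge r$, under any misspecification.

### 4.2 Statistical efficiency of the order estimator

For triadic models, the logarithm cannot be removed by any method. Take $r=3$, $T=1$ and $h=1/(16\Delta\Lambda)$. Let $\mathcal F_N$ consist of all systems and samples satisfying (S1), (S2), $N_V\ge N$, and

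$$\mathbb P\{\operatorname{eig}(J_V)<\gamma N_V\}\le1/N.$$

**Theorem 3 (Minimax rate).** *Fix $\Delta\ge2$, $\Lambda\ge20$ and a sufficiently small $\gamma>0$. There are constants $0<c_1<c_2<\infty$ such that, for all large $N$,*

$$c_1\frac{(\log N)^2}N\le\inf_{\tilde\beta}\sup_{\mathcal F_N}\mathbb E|\tilde\beta-\beta|^2\le c_2\frac{(\log N)^2}N.$$

*The infimum is over all estimators based on $Y_V$ on $[0,2]$. The order estimator with $k=\lceil\log_2N\rceil$ attains the upper bound.*

The upper bound follows from (4) and the boundedness of $\mathbb B$. The lower bound is proved in Appendix B.

### 4.3 Comparing samples

**Theorem 4 (Asymptotic normality).** *Use the triadic design. Consider a sequence of systems and samples satisfying (S1) and (S2), with $\Delta,\Lambda,h$ fixed and $\beta$ fixed in the interior of $\mathbb B$. Suppose that:*

*(N1) $N_V\to\infty$, $k\ge\log_2N_V$, and $k^4=o(N_V)$.*

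*(N2) Each $F_p/N_V$ converges in probability to a constant, and the limit of $J_V/N_V$ is positive definite.*

*Then, with $\hat J_V=-\nabla^2\mathcal L_V(\hat\beta_V)$,*

$$\frac{\sqrt h}k\,\hat J_V^{1/2}(\hat\beta_V-\beta)\Rightarrow\mathcal N(0,I_d).$$

*For two disjoint samples satisfying these conditions, the limits are independent.*

The proof is in Appendix C. The theorem justifies the usual Wald test that two samples share a coefficient. The samples may differ in size, and they may influence each other.

## 5 Discussion

Dependence between dyads is compatible with superpopulation inference. Under (O1), the measurable effects are exactly those that change the odds of one event order against a matched order. For triadic effects, an unmodeled environment costs one logarithmic factor relative to the parametric rate. Several limits should be kept in mind.

- We need exact event times and no simultaneous changes. Coarse time stamps, or events that involve several dyads at once, require a different analysis.
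- The negative half of Theorem 1 allows arbitrary hidden variables. Stronger assumptions about the environment may identify more.
- For $r\ge4$ and $n_0>0$, contrasts remain identified and Theorem 2 remains valid, but we have not proved that nothing else is identified. For $r\ge4$, matched words can be long, and we do not claim that the power of the logarithm is optimal.
- Theorem 1 holds at any density, whereas the constants in Section 4 depend on the degree bound. Sharp rates for growing degrees remain open.

## References

[1] J. H. Abbring and G. J. van den Berg. The nonparametric identification of treatment effects in duration models. *Econometrica*, 71, 2003.

[2] P. K. Andersen, Ø. Borgan, R. D. Gill, and N. Keiding. *Statistical Models Based on Counting Processes*. Springer, 1993.

[3] O. Bratteli and D. W. Robinson. *Operator Algebras and Quantum Statistical Mechanics 2*. Springer, second edition, 1997.

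[4] G. Bresler, D. Gamarnik, and D. Shah. Learning graphical models from the Glauber dynamics. *IEEE Transactions on Information Theory*, 64, 2018.

[5] C. T. Butts. A relational event framework for social action. *Sociological Methodology*, 38, 2008.

[6] A. D'Amour and E. Airoldi. Misspecification, sparsity, and superpopulation inference for sparse social networks. Manuscript, Harvard University.

[7] E. De Santis, A. Galves, G. Nappo, and M. Piccioni. Estimating the interaction graph of stochastic neuronal dynamics by observing only pairs of neurons. *Stochastic Processes and their Applications*, 149, 2022.

[8] W. Feller. On a general class of "contagious" distributions. *Annals of Mathematical Statistics*, 14, 1943.

[9] J. Gaitonde, A. Moitra, and E. Mossel. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173, 2025.

[10] B. S. Graham. Homophily and transitivity in dynamic network formation. NBER Working Paper 22186, 2016.

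[11] J. Hallas. Evidence of depression provoked by cardiovascular medication: a prescription sequence symmetry analysis. *Epidemiology*, 7, 1996.

[12] M. S. Handcock and K. J. Gile. Modeling social networks from sampled data. *Annals of Applied Statistics*, 4, 2010.

[13] R. Juozaitienė and E. C. Wit. Nodal heterogeneity can induce ghost triadic effects in relational event models. arXiv:2203.16386, 2022.

[14] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14, 1996.

[15] E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.

[16] P. O. Perry and P. J. Wolfe. Point process modelling for directed interaction networks. *Journal of the Royal Statistical Society B*, 75, 2013.

[17] L. C. G. Rogers and J. W. Pitman. Markov functions. *Annals of Probability*, 9, 1981.

[18] C. R. Shalizi and A. Rinaldo. Consistency under sampling of exponential random graph models. *Annals of Statistics*, 41, 2013.

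[19] C. R. Shalizi and A. C. Thomas. Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research*, 40, 2011.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proof of Lemma 3

Fix $(s,\omega)$ with $\omega=a_1\cdots a_\ell$. Shorter words satisfy better bounds by the same proof. Write $N=N_V$. Sums over $\iota$ run over connected placements, and each dyad lies in at most $C$ of these. We often suppress the index $\iota$.

**Step 1: The kernel.** Orthogonality of the Legendre polynomials gives $\int KP=P(0)$ for every polynomial $P$ of degree less than $k$. It also gives $\int K^2=k^2/h$, so $\kappa:=\int|K|\le k$.

Put $K_0=K$ and, for $1\le j\le k$,

$$K_j(u)=\int_u^hK_{j-1}(v)\,dv=\int_u^h\frac{(v-u)^{j-1}}{(j-1)!}K(v)\,dv.$$

Then

$$K_j(0)=\mathbf 1\{j=1\},\qquad|K_j(u)|\le\kappa\frac{(h-u)^{j-1}}{(j-1)!}.\tag{5}$$

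**Step 2: Powers of the generator.** A *term* is a bounded function $f$ together with a support $S$ containing the coordinates on which it depends. For a finite family $\mathcal G$ of terms, define

$$\|\mathcal G\|_\theta=\max_v\sum_{(f,S)\in\mathcal G:\ v\in S}\|f\|e^{\theta|S|}.$$

Let $L\mathcal G$ consist of the terms $\rho_m(x)\{f(x^m)-f(x)\}$, with support $S\cup S_m$, for all $(f,S)\in\mathcal G$ and all $m$ with $S_m\cap S\neq\emptyset$.

Let $0\le\theta'<\theta\le1/\Delta$. In the sum defining $\|L\mathcal G\|_{\theta'}$, the terms with $v\in S$ and those with $v\in S_m$ contribute at most

$$2\Lambda\sum_{(f,S):\,v\in S}|S|\,\|f\|e^{\theta'|S|}\qquad\text{and}\qquad2\|\mathcal G\|_\theta\sum_{m:\,v\in S_m}|S_m|\,\|\rho_m\|e^{\theta'|S_m|},$$

respectively. Since $xe^{-\epsilon x}\le1/(e\epsilon)$, we obtain

$$\|L\mathcal G\|_{\theta'}\le\frac{4\Lambda}{e(\theta-\theta')}\|\mathcal G\|_\theta.$$

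Descend from $1/\Delta$ to $1/(2\Delta)$ in $j$ equal steps, and use $(j/e)^j\le j!$. This gives

$$\|L^j\mathcal G\|_{1/(2\Delta)}\le j!\,(8\Delta\Lambda)^j\|\mathcal G\|_{1/\Delta}\le j!\,(2h)^{-j}\|\mathcal G\|_{1/\Delta}.$$

For each placement, define $g_{\ell+1}=1$ and $g_i(x)=\lambda_{a_i}(x)g_{i+1}(x^{a_i})$, so that $g_1=g_\omega$. Fix $i\le\ell$. Expanding each $\lambda$ into clock rates writes $g_i$ as a sum of terms, each supported on the union of the supports of its clocks. Let $\mathcal G$ collect these terms over all placements.

Then $\|\mathcal G\|_{1/\Delta}\le C$. Indeed, a coordinate in a term's support belongs to one of its clocks. That clock determines a dyad, which leaves at most $C$ placements. The weighted sum over each choice of clock is at most $\Lambda$.

Consequently $\|L^j\mathcal G\|_{1/(2\Delta)}\le A_j:=Cj!\,(2h)^{-j}$. For a given placement, all terms of $L^jg_i$ contain the coordinate $a_i$, so also $\|L^jg_i\|\le A_j$.

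**Step 3: Partial counts.** For each placement define

$$\mu_1(dt)=\mathbf 1\{t\le T,\ [Y_\iota(t-)]=s\}\,dY^{a_1}(t),$$

$$H_i(t)=\int_{[t-h,t)}K(t-u)\,\mu_i(du),\qquad\mu_{i+1}(dt)=H_i(t)\,dY^{a_{i+1}}(t).$$

Each $H_i$ is predictable. For any interval $W$ of length $h$,

$$\mathbb E\big[|\mu_i|(W)^2\big]\le Ck^{2(i-1)},\qquad\mathbb EH_i(t)^2\le Ck^{2i}.\tag{6}$$

To see this, use $\lambda_a\le\Lambda$ to realize the events as subsets of independent Poisson processes of rate $\Lambda$. The quantities $|\mu_i|(W)$ and $|H_i(t)|$ are bounded by sums of products of $i-1$ and $i$ factors $|K|$, respectively. There are at most $\nu^i$ summands, where $\nu$ counts the Poisson points of the placement in an interval of length $ih$. By Cauchy–Schwarz, each square is at most $\nu^i$ times the sum of the squared products. The multivariate Mecke formula bounds the expectation by $C$ times one factor $\int K^2$ for each kernel. This proves (6).

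**Step 4: Removing one event at a time.** Put

$$B_i=\sum_\iota\int g_{i+1}(X_t)\,\mu_i(dt),$$

so that $B_\ell=n$. The compensator of $B_1$ is $F$. Thus $B_1-F$ has mean zero and variance at most $CN$.

For $1\le i<\ell$, compensating $dY^{a_{i+1}}$ gives

$$B_{i+1}=M_i+\sum_\iota\int\mu_i(dt)\int_0^hK(u)\,g_{i+1}(X_{t+u})\,du,\tag{7}$$

where $M_i$ is the terminal value of a mean-zero martingale. Distinct dyads never jump together, so (6) gives $\mathbb EM_i^2\le Ck^{2i}N$.

Write $g=g_{i+1}$, and let $M^f_t=f(X_t)-f(X_0)-\int_0^tLf(X_u)\,du$. Integrating by parts $k$ times along each path and using (5) gives

$$\begin{aligned}\int_0^hK(u)g(X_{t+u})\,du={}&g(X_t)+\sum_{j=1}^k\int_{(t,t+h]}K_j(u-t)\,dM_u^{L^{j-1}g}\\&+\int_0^hK_k(u)\,L^kg(X_{t+u})\,du.\end{aligned}$$

Substituting into (7) yields

$$B_{i+1}=B_i+M_i+\sum_{j=1}^kM_{ij}+E_i.\tag{8}$$

Here $E_i$ collects the last integrals, and

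$$M_{ij}=\sum_\iota\int H_{ij}(u)\,dM_u^{L^{j-1}g},\qquad H_{ij}(u)=\int_{[u-h,u)}K_j(u-t)\,\mu_i(dt).$$

The integrands are predictable, so $\mathbb EM_{ij}=0$.

To bound the variance, let $d_{m\iota}$ be the sum of the norms of those terms of $L^{j-1}g$, for placement $\iota$, whose supports meet $S_m$. Clock $m$ changes that function by at most $2d_{m\iota}$. Step 2 and locality give

$$\sum_\iota d_{m\iota}\le|S_m|A_{j-1},\qquad\sum_m\|\rho_m\|\,|S_m|\,d_{m\iota}\le2\Delta^2\Lambda A_{j-1}.$$

For the second bound, the clocks meeting a support $S$ satisfy $\sum_m\|\rho_m\||S_m|\le|S|\Delta\Lambda$, and $|S|\le2\Delta e^{|S|/(2\Delta)}$. The martingale isometry and Cauchy–Schwarz now give

$$\mathbb EM_{ij}^2\le4\int\sum_m\|\rho_m\|\,\mathbb E\Big(\sum_\iota|H_{ij}|\,d_{m\iota}\Big)^2du\le CA_{j-1}^2\sum_\iota\int\mathbb EH_{ij}^2\,du.$$

By (5), $A_{j-1}\|K_j\|\le C\kappa2^{-j}$ and $A_k\int|K_k|\le C\kappa2^{-k}$. Combining these with (6) and Minkowski's inequality,

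$$\Big\{\mathbb E\Big(\sum_jM_{ij}\Big)^2\Big\}^{1/2}\le C\kappa k^{i-1}\sqrt N,\qquad\{\mathbb EE_i^2\}^{1/2}\le C\kappa k^{i-1}2^{-k}N.\tag{9}$$

Sum (8) over $i$ and use $\kappa\le k$. Among the terms making up $n-F$, only the $E_i$ can have nonzero mean. Both claims follow. □

## B Proof of the lower bound in Theorem 3

We construct two systems whose coefficients differ by order $\log N/\sqrt N$ and whose observed laws are close.

**The population.** Choose $d$ configurations from the triadic design with linearly independent contrasts. Let $V=\mathbb V$ consist of $n$ disjoint triangles of $R$, evolving independently, with $n/d$ of them starting from fixed counts in each chosen configuration. Take $N\le N_V=6n\le N+6d$.

In each triangle, the dyads $a=12$ and $b=13$ can each have one further event, and the third dyad has none. The factors $w$ can enforce this because they depend on the dyad's own count. For a small constant $\alpha>0$, set

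$$k=\Big\lfloor\frac{\log n}{20\log6}\Big\rfloor,\qquad\delta=\frac{\alpha k}{\sqrt n},\qquad\eta=n^{-1/4}.$$

**System 1.** Take any $\beta$ with $|\beta|=\delta$, and no hidden variables. Scale the factors $w$ so that $a$ and $b$ both start with rate 1. If $a$ fires first, the rate of $b$ becomes $1+\delta_b$. If $b$ fires first, the rate of $a$ becomes $1+\delta_a$. Here $|\delta_a|,|\delta_b|\le C\delta$.

For large $n$, each triangle has two clocks, with rates at most 2 and supports of size 3. Since $4e^{3/2}<20$, the system is local.

**System 0.** Take $\beta=0$. Hidden variables will imitate the rate changes of System 1 after a very short delay. Define

$$\phi(u)=\frac1{(k+1)^2}\sum_{j=0}^k(2j+1)P_j(2e^{-u}-1)=\sum_{j=0}^k\phi_je^{-ju}.$$

Then $\phi(0)=1$ and $\int_0^\infty\phi(u)^2e^{-u}du=(k+1)^{-2}$. The absolute coefficients of $P_j(2x-1)$ sum to $\sum_i\binom ji\binom{j+i}i\le6^j$. Hence $\sum_j|\phi_j|\le6^k\le n^{1/20}$.

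Attach to $b$ a hidden flag and hidden switches $\chi_1,\dots,\chi_k$, all initially zero. Once $a$ has fired, and while the flag is zero, a trigger of rate $\eta$ sets the flag and all the switches to one. Each switch then returns to zero independently at rate 1. Until it fires, $b$ has rate $1+\xi$, where

$$\xi=\frac{\delta_b}\eta\sum_{j=1}^kj\phi_j\,\chi_1\cdots\chi_j.$$

We have $|\xi|\le\epsilon$ for a deterministic $\epsilon=O(k^2n^{-1/5})$. Attach the symmetric construction to $a$.

To check locality, split the rate $1+\xi$ into two clocks. One has rate $1-\epsilon$ and reads only the dyad's own count. The other has rate $\epsilon+\xi\le2\epsilon$. The clocks with larger supports contribute $O((\epsilon+\eta)e^{k/2})=o(1)$ at each coordinate. Those with singleton supports contribute at most $e^{1/2}$. So System 0 is local for large $n$.

**Information.** In both systems, the first event in a triangle occurs at an exponential time of rate 2. Until then, $g_{ab}\ge1/2$. Each of the $d$ chosen fluxes therefore dominates a sum of $n/d$ independent bounded variables with a fixed positive mean. By Hoeffding's inequality, both systems belong to $\mathcal F_N$ when $\gamma$ is small and $N$ is large.

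**Distance between the laws.** The time and identity of the first event have the same law in both systems. Suppose that $a$ fires first. In System 0, the observable hazard of $b$ at lag $u\le2$ is

$$1+\frac{\mathbb E\big[\xi_u\exp(-\int_0^u\xi_v\,dv)\big]}{\mathbb E\exp(-\int_0^u\xi_v\,dv)},$$

where the expectations are over the trigger and switches. The trigger fires by lag 2 with probability at most $2\eta$, and otherwise $\xi$ stays zero. The hazard is therefore $1+\mathbb E\xi_u+O(\eta\epsilon^2)$.

At time $v$ after the trigger, $\xi$ has mean $-\delta_b\phi'(v)/\eta$. Thus

$$\mathbb E\xi_u=-\delta_b\int_0^ue^{-\eta(u-v)}\phi'(v)\,dv=\delta_b\{1-\phi(u)\}+O(\eta^2\epsilon).$$

Both error terms are $o(n^{-1/2})$. So the hazards in the two systems differ by $\delta_b\phi(u)+o(n^{-1/2})$, uniformly on $[0,2]$. The case in which $b$ fires first is symmetric.

Hazards $x$ and $y$ contribute to the Kullback–Leibler divergence at rate $x\log(x/y)-x+y\le(x-y)^2/y$. Summing over triangles,

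$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le Cn\Big(\delta^2\int_0^2\phi^2+o(1/n)\Big)\le C\alpha^2+o(1).$$

For small $\alpha$, Pinsker's inequality bounds the total variation distance by $1/2$. The two-point argument [20] then shows that any estimator errs by at least $\delta/2$, with probability at least $1/4$, under one of the two systems. Its maximal risk is at least $\delta^2/16$, which has order $(\log N)^2/N$. □

## C Proof of Theorem 4

Write $N=N_V$. The Christoffel–Darboux formula gives $2uK(u)=k(P_{k-1}-P_k)(1-2u/h)$. Hence $\int u^2K^2\le kh$. Applying Cauchy–Schwarz on either side of $u=h/\sqrt k$ gives $\kappa\le2k^{3/4}$. Applying it on all of $[0,h]$ gives $\int uK^2\le k^{3/2}$.

For each word of the design, (8) and (9) with $\ell=2$ now give

$$n-F=M+o_P(k\sqrt N),\qquad M=\sum_b\int H^b(t)\,\{dY^b(t)-\lambda_b(X_t)\,dt\}.$$

Here $H^b(t)$ sums $K(t-u)$ over the earlier events, at times $u$, that would form this word with an event on $b$. In the triadic design, a given earlier event and a given $b$ contribute to at most one of the counts $n_p,n'_p$, and at most once.

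The predictable covariation of two such martingales is $\sum_b\int H^b\tilde H^b\lambda_b\,dt$. Expand the product. By Poisson domination, pairs of distinct earlier events contribute $O(\kappa^2N)=o(k^2N)$ in absolute mean. Identical earlier events contribute only when the two martingales are the same, and then they contribute

$$\sum_\iota\int\mu_1(dt)\int_0^hK(u)^2\lambda_{a_2}(X_{t+u})\,du.$$

Each coordinate changes at rate at most $\Lambda$. So, from any state and for any dyad $b$,

$$\mathbb E|\lambda_b(X_u)-\lambda_b(X_0)|\le u\Lambda\sum_{m:\,b\in S_m}\|\rho_m\|\,|S_m|\le\Delta\Lambda^2u.$$

By the strong Markov property, the contribution of identical events is

$$\frac{k^2}hB_1+O_P(k^{3/2}N)=\frac{k^2}h\{F+o_P(N)\}.$$

Scale the martingales by $\sqrt h/(k\sqrt N)$. By (N2), their covariation matrix converges in probability to the diagonal matrix of limiting values of $F/N$. Since $\|K\|\le k^2/h$, the expected sum of the fourth powers of their jumps is $O(k^4/N)\to0$. Under these two conditions, Rebolledo's theorem [2, Theorem II.5.1] gives joint convergence to a centered normal vector with that covariance.

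The score is

$$\nabla\mathcal L_V(\beta)=\sum_pc_p\big\{(n_p-F_p)\sigma(-\beta\cdot c_p)-(n_p'-F_p')\sigma(\beta\cdot c_p)\big\}.$$

Because $F_p=e^{\beta\cdot c_p}F_p'$,

$$F_p\,\sigma(-\beta\cdot c_p)^2+F_p'\,\sigma(\beta\cdot c_p)^2=(F_p+F_p')\,\sigma'(\beta\cdot c_p).$$

Therefore $\sqrt h\,\nabla\mathcal L_V(\beta)/(k\sqrt N)$ converges to $\mathcal N(0,J_\infty)$, where $J_\infty=\lim J_V/N$.

By (4), $\hat\beta_V\to\beta$ in probability. By Lemma 3, $-\nabla^2\mathcal L_V/N\to J_\infty$ in probability, uniformly on the segment between them. Expanding the equation $\nabla\mathcal L_V(\hat\beta_V)=0$ proves the first claim.

For disjoint samples, the martingales involve disjoint sets of dyads. Their covariations vanish, so the joint normal limit has independent blocks. □
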